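# ON THE OPTIMALITY OF NEWTON'S METHOD FOR EQUATIONS WITH A NON-DIFFERENTIABLE TERM IN $L^p$ SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many values of $G$ are needed to solve $F(x)+G(x)=0$ to accuracy $\epsilon$. Here $F'$ satisfies center–Lipschitz and Lipschitz conditions with constants $l_0\le l$, the term $G$ has Lipschitz constant $l_1\in(0,1)$, and the first Newton step has length at most $\eta$. At the solvability threshold $2l_0\eta=(1-l_1)^2$, the classical estimates require a number of values of order $1/\epsilon$. We prove that this order cannot be improved in infinite-dimensional real $L^p$ spaces with $p=1,2,\infty$, even by a randomized method that knows $F$ completely. For every other $p\in(1,\infty)$, we show that $O(\log^2(1/\epsilon))$ values suffice, provided that $l/l_0\le1+\delta$ for a certain $\delta=\delta(p,l_1)>0$. Thus, at the threshold and for $l=l_0$, Newton's method has optimal order in an infinite-dimensional real $L^p$ space if and only if $p\in\{1,2,\infty\}$. Both bounds are extended to data below the threshold.

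*Mathematics Subject Classification.* 65J15, 65Y20, 47J25, 46B04.

*Key words and phrases.* Newton's method, non-differentiable term, majorizing sequence, lower bound, contractive projection.

## 1. Introduction

This paper is about the cost of computing a solution $x^\star$ of

$$F(x)+G(x)=0. \tag{1.1}$$

The operators $F$ and $G$ map an open convex subset $\mathcal D$ of a real Banach space $\mathcal X$ into a Banach space $\mathcal Y$. The first is Fréchet differentiable, while the second is only Lipschitz continuous. Integral equations containing an absolute value, posed in $C[a,b]$ or $L^p$, are typical examples. The standard version of Newton's method for (1.1), usually attributed to Zinchenko, is

$$x_{n+1}=x_n-F'(x_n)^{-1}\big(F(x_n)+G(x_n)\big)\qquad(n\ge0). \tag{1.2}$$

Argyros [2] analyzed (1.2) by means of decreasing majorizing sequences. He assumed that $F'(x_0)$ is invertible and that, for $x,y\in\mathcal D$,

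$$\begin{aligned}
\|F'(x_0)^{-1}(F(x_0)+G(x_0))\|&\le\eta,\\
\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|&\le l_0\|x-x_0\|,\\
\|F'(x_0)^{-1}(F'(x)-F'(y))\|&\le l\,\|x-y\|,\\
\|F'(x_0)^{-1}(G(x)-G(y))\|&\le l_1\|x-y\|.
\end{aligned}\tag{1.3}$$

We take $\eta>0$, $l\ge l_0>0$ and $0<l_1<1$, and we suppose that

$$2l_0\eta\le(1-l_1)^2. \tag{1.4}$$

Every valid convergence criterion in terms of these constants implies (1.4), since otherwise the scalar equation $(x-\eta-l_0x^2/2)-l_1x=0$ has no solution. We measure the distance to the threshold by

$$\sigma=\sqrt{(1-l_1)^2-2l_0\eta}.$$

For $l=l_0$, convergence of (1.2) under (1.4) is classical; see Zabrejko and Nguen [15]. Later studies, such as [2], [3], refine the majorizing sequences. Superlinear methods exist when $G$ has more structure [7], [13], but (1.3) does not provide it. When $\sigma=0$ and $l=l_0$, the error estimate for (1.2) behaves like $2l_1/(l_0n)$, whereas for $l_1=0$ it is halved at every step.

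We ask whether some other method can avoid this loss. Lower bounds are known for contractions with a prescribed Lipschitz constant [9], [12], [14]. Applied to (1.1) with $F$ linear, they give only a geometric bound of order $l_1^n$. We are not aware of an earlier lower bound for arbitrary methods that reflects the interaction of $F$ and $G$.

The answer depends on the norm. Fix $l_0$ and $l_1$, let $\sigma\le(1-l_1)/2$, let $\epsilon$ be small, and let $\mathcal X$ be an infinite-dimensional real $L^p$ space.

* If $p\in\{1,2,\infty\}$, the number of values of $G$ needed for accuracy $\epsilon$ has the exact order $\sigma^{-1}\log(1+\sigma/\epsilon)$, read as $1/\epsilon$ for $\sigma=0$. The lower bound allows randomization and complete knowledge of $F$.
* If $1<p<\infty$, $p\ne2$, and $l/l_0\le1+\delta(p,l_1)$, then $O\big(\log\frac2\epsilon\,\log\frac4{\sigma+\epsilon}\big)$ values of $F+G$ suffice.

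Hilbert space is therefore harder than every other reflexive $L^p$ space. The reason is that our hard equations need $F'(x_0)^{-1}F'$ to shrink at the maximal rate in many directions at once on the way to the solution. For $p\ne1,2,\infty$, the symmetry of second derivatives permits only one such direction.

Section 2 contains the lower bound and Section 3 the faster method. In Section 4 we compare both with (1.2).

## 2. A lower bound for arbitrary methods

We pass to the variable $l_0(x-x_0)$ and multiply (1.1) by $l_0F'(x_0)^{-1}$. This multiplies errors by $l_0$, replaces $\eta$ and $l$ by $l_0\eta$ and $l/l_0$, and preserves $l_1$ and $\sigma$. From now on, therefore,

$$\mathcal Y=\mathcal X,\qquad x_0=0,\qquad F'(0)=I,\qquad l_0=1.$$

Write $\overline U(x,s)$ for the closed ball with center $x$ and radius $s$, and set

$$\rho=1-l_1,\qquad r=\rho-\sigma,\qquad B=\overline U(0,r),\qquad \theta=\frac{l_1}{l_1+\sigma}.$$

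Then $r$ is the smaller zero of

$$\chi(s)=\eta-\rho s+\tfrac12s^2=\tfrac12\big((\rho-s)^2-\sigma^2\big).$$

Let $\mathcal K$ be the class of equations in $\mathcal X$ that satisfy (1.3) with $B\subseteq\mathcal D$. We write (1.1) as $x=Tx$, where

$$T=Q+g,\qquad Q(x)=x-F(x)+F(0),\qquad g(x)=-F(0)-G(x).$$

Conditions (1.3) say that $\|g(0)\|\le\eta$, that $\|Q'(x)\|\le\|x\|$, that $Q'$ is $l$–Lipschitz, and that $g$ is $l_1$–Lipschitz. Hence

$$\|Tx\|\le\|x\|+\chi(\|x\|),\qquad \|Tx-Ty\|\le\Big(l_1+\frac{\|x\|+\|y\|}2\Big)\|x-y\|. \tag{2.1}$$

In particular, $T$ maps $B$ into itself and is $(1-\sigma)$–Lipschitz there.

The first lemma collects the classical upper bounds (cf. [15]).

**Lemma 2.1.** *Each equation in $\mathcal K$ has exactly one solution $x^\star$ in $\mathcal D\cap\overline U(0,\rho)$, and $x^\star\in B$. The iterates $x_n=T^n(0)$, and for $l=1$ also the iterates (1.2), satisfy*

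$$\|x_n-x^\star\|\le\frac{2\sigma}{(1+\sigma)^n-1}\qquad(n\ge1), \tag{2.2}$$

*where the right side means $2/n$ if $\sigma=0$. For $l=1$, the largest error of (1.2) over $\mathcal K$ after $n$ steps is $E_n$, where*

$$E_0=r,\qquad E_{n+1}=E_n\,\frac{l_1+E_n/2}{l_1+\sigma+E_n}. \tag{2.3}$$

*Proof.* By (2.1), a solution $z$ with $\|z\|\le\rho$ has $\chi(\|z\|)\ge0$, so it lies in $B$. The sequence $s_0=0$, $s_{n+1}=s_n+\chi(s_n)$ increases to $r$. For $x_n=T^n(0)$, induction with (2.1) gives $\|x_{n+1}-x_n\|\le s_{n+1}-s_n$, and $\|z-x_n\|\le r-s_n$ for every solution $z\in B$. This proves existence and uniqueness.

For (1.2) with $l=1$, use instead $s_{n+1}=s_n+\Delta_n$, where $\Delta_n=\chi(s_n)/(1-s_n)$. Then $r-s_n=E_n$ and $\chi(s_{n+1})=\frac12\Delta_n^2+l_1\Delta_n$. Suppose that $\|x_n\|\le s_n$ and $\|(F+G)(x_n)\|\le\chi(s_n)$. Since $\|F'(x_n)^{-1}\|\le1/(1-s_n)$, we get $\|x_{n+1}-x_n\|\le\Delta_n$, and Taylor's formula gives both inequalities for $n+1$. Thus $\|x_n-x^\star\|\le E_n$. Equality holds for

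$$Q(x)=\tfrac12f(x)^2\xi,\qquad g(x)=(\eta+l_1f(x))\xi,$$

where $f$ is a linear functional and $\|\xi\|=\|f\|=f(\xi)=1$.

For either sequence, $e_n=r-s_n$ satisfies $0<e_{n+1}\le e_n(1-\sigma-e_n/2)$. Hence $1/e_{n+1}\ge(1+\sigma)/e_n+1/2$, which gives (2.2). □

For $l=l_0$, the number $E_n$ is the estimate $t_n-t^\star$ of [2, (2.17)].

An *$n$–evaluation method* is given the constants and the whole operator $F$. It evaluates $G$ at $n$ successively chosen points and then returns a point $\hat x$. Each choice may depend on the earlier values and, measurably, on a random seed.

We shall hide the solution along a chain, of which each evaluation reveals one link. This device comes from lower bounds in optimization [6], [11]. The next lemma supplies the links.

**Lemma 2.2.** *Let $1\le p\le\infty$ and $\alpha,\beta\in(0,1)$. There exist $M$, a finite set $\Omega$ of unit vectors in $\ell_p^M$, and $1$–Lipschitz functions $\psi_\omega:\ell_p^M\to[0,\infty)$, $\omega\in\Omega$, such that:*

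*(a) $\psi_\omega(s\omega)=\beta s$ for $s\ge0$;*

*(b) for each $w\in\ell_p^M$, at most $\alpha|\Omega|$ of the numbers $\psi_\omega(w)$ are nonzero.*

*Proof.* For $p<\infty$, let $\Omega$ consist of the coordinate vectors, and put $\gamma=(1-\beta)/(1+\beta)$. To the $i$th vector assign the function $(w_i-\gamma\|w\|)_+/(1+\gamma)$. At most $\gamma^{-p}$ of these functions are nonzero at any point.

For $p=\infty$, take $\Omega=\{-1,1\}^M$ and $\psi_\omega(w)=\beta(\min_i\omega_iw_i)_+$. At most one of these is nonzero at any point. In both cases (b) holds for large $M$. □

**Theorem 2.3.** *Let $p\in\{1,2,\infty\}$, let $\mathcal X$ be an infinite-dimensional real $L^p$ space, and let $l\ge1$ and $n\ge l_1/r$. For every $n$–evaluation method there is an equation in $\mathcal K$, with $\mathcal D=\mathcal X$, on which*

$$\|\hat x-x^\star\|\ge\frac{\lambda\,l_1\,\theta^n}{\mathrm e\,(n+1)} \tag{2.4}$$

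*with probability at least $9/10$. Here*

$$\lambda=\frac12\quad(p=1,\infty),\qquad \lambda=\Big(1+\frac{4(\sigma+l_1/n)}{\eta}\Big)^{-1/2}\quad(p=2).$$

*Proof.* Any $N$ disjointly supported unit vectors of $\mathcal X$ span an isometric copy of $\ell_p^N$ that is the range of a projection $\Pi$ of norm one. Operators $Q,g$ on this subspace extend to $\mathcal X$ as $Q\circ\Pi$ and $g\circ\Pi$, with the same constants and the same solution. A query at $x$ amounts to a query at $\Pi x$, and $\|\hat x-x^\star\|\ge\|\Pi\hat x-x^\star\|$. So we may work in $\ell_p^N$, with $N$ as large as we please.

*Step 1: the chain.* Put

$$v=l_1/n,\qquad u=\sigma+v,\qquad \tau=r-v=\rho-u.$$

Then $\tau\ge0$ and $1-\tau=l_1+u$. Moreover,

$$\Big(\frac{l_1}{1-\tau}\Big)^n\ge\frac{\theta^n}{(1+1/n)^n}>\frac{\theta^n}{\mathrm e}. \tag{2.5}$$

We shall choose $\beta$ close to $1$ and then an integer $K>n$ large. Apply Lemma 2.2 with $\alpha=1/(10(n+1)K)$. Write the points of $\ell_p^{1+KM}$ as $(t,y)$, where $t\in\mathbb R$, $y=(y_1,\dots,y_K)$ and $y_k\in\ell_p^M$. For $a>0$ and $\omega_1,\dots,\omega_K\in\Omega$, define

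$$\Gamma(y)=\big(a\omega_1,\ l_1\psi_{\omega_1}(y_1)\omega_2,\ \dots,\ l_1\psi_{\omega_{K-1}}(y_{K-1})\omega_K\big).$$

This map is $l_1$–Lipschitz. By Lemma 2.2(a),

$$\Gamma(\bar y)=(1-\tau)\bar y\quad\text{for}\quad \bar y=(b_k\omega_k)_{k=1}^K,\qquad b_k=\frac a{1-\tau}\Big(\frac{\beta l_1}{1-\tau}\Big)^{k-1}. \tag{2.6}$$

Let $b$ be the $\ell_p$ norm of $(b_{n+1},\dots,b_K)$. In Steps 2 and 3 we construct equations in $\mathcal K$, with $F=I-Q$ and $G=-g$, for which $\beta b$ exceeds the right side of (2.4). Neither $F$ nor $a$ will depend on the vectors $\omega_k$.

*Step 2: the equation for $p=1,2$.* Put $Y=\|\bar y\|$ and $\Lambda=u^2-\sigma^2$. Note that $v^2\le uv\le\Lambda\le\min\{u^2,2\eta\}$. Define

$$Q(t,y)=\Big(\frac{t^2}2-\frac{p-1}2\|y\|^2,\ ty\Big),\qquad g(t,y)=\big(\eta'+l_1t,\ \Gamma(y)\big),$$

where $\eta'=\eta-\Lambda/2+(p-1)Y^2/2$.

The derivative $Q'(x)$ is linear in $x$. For $p=1$ we have $Q'(t,y)(s,w)=(ts,tw+sy)$, whose norm is at most $\|(t,y)\|\,\|(s,w)\|$. For $p=2$,

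$$\begin{aligned}\|Q'(t,y)(s,w)\|^2&=(ts-\langle y,w\rangle)^2+\|tw+sy\|^2\\&=t^2s^2+\langle y,w\rangle^2+t^2\|w\|^2+s^2\|y\|^2\le\|(t,y)\|^2\|(s,w)\|^2.\end{aligned}$$

In both cases $Q'$ is $1$–Lipschitz and $Q'(0)=0$. By (2.6) and the identity $\rho\tau-\tau^2/2=\eta-\Lambda/2$, the point $(\tau,\bar y)$ is a fixed point of $Q+g$. We now choose $a$ so that $\|g(0)\|=(|\eta'|^p+a^p)^{1/p}\le\eta$.

For $p=1$, take $a=\Lambda/2$. Then $\|g(0)\|=\eta$. As $\beta\to1$ and $K\to\infty$, the number $Y$ increases to $a/u\in[v/2,u/2]$.

For $p=2$, choose $a$ so that $Y=\lambda\sqrt\Lambda\in[\lambda v,u]$. As $\beta\to1$ and $K\to\infty$,

$$a^2/Y^2\longrightarrow(1-\tau)^2-l_1^2=u(2l_1+u)<2u,$$

so we may assume that $a^2\le2uY^2$. We have $\eta'=\eta-(1-\lambda^2)\Lambda/2\in[0,\eta]$ and $\eta(1-\lambda^2)=4u\lambda^2$. Therefore

$$\eta'^2\le\eta\eta'=\eta^2-2uY^2\le\eta^2-a^2.$$

In both cases the equation belongs to $\mathcal K$. Since $\|(\tau,\bar y)\|\le\tau+u=\rho$, Lemma 2.1 gives $x^\star=(\tau,\bar y)$. Finally, $\beta b/Y\to(l_1/(1-\tau))^n$ as $\beta\to1$ and $K\to\infty$. By (2.5), we can fix $\beta$ and $K$ so that $\beta b>\lambda v\theta^n/\mathrm e$.

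*Step 3: the equation for $p=\infty$.* Put

$$\kappa=r-\frac v2,\qquad a=\frac{(1-r)v}2,\qquad \phi(s)=\frac{s^2-(s-\tau)_+^2}2.$$

Let $\mathbf 1$ be the vector with all entries equal to $1$. Applying $\phi$ and the minimum entrywise, define

$$\begin{aligned}Q(t,y)&=\big(t^2/2,\ \phi(y)\big),\\ g(t,y)&=\Big(\eta+l_1t,\ \min\big\{(\eta+l_1t)\mathbf 1,\ (\kappa-\phi(\kappa))\mathbf 1+\Gamma(y-\kappa\mathbf 1)\big\}\Big).\end{aligned}$$

Since $\phi'(s)=\min\{s,\tau\}$, the derivative $Q'$ is $1$–Lipschitz and vanishes at $0$. The map $g$ is $l_1$–Lipschitz. The entries of $g(0)$ lie in $[0,\eta]$, because

$$\kappa-\phi(\kappa)\ge(1-r)\kappa\ge\max\{a,l_1\kappa\}\ge\|\Gamma(-\kappa\mathbf 1)\|.$$

So the equation belongs to $\mathcal K$.

We claim that $x^\star=(r,\kappa\mathbf 1+\bar y)$. The first component of the equation reads $\chi(r)=0$. Since $b_k\le b_1\le v/2$, the entries of $\kappa\mathbf 1+\bar y$ lie in $[\tau,r]$, where $s-\phi(s)$ is affine with slope $1-\tau$. Also,

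$$\kappa-\phi(\kappa)+a=r-r^2/2=\eta+l_1r,$$

so at this point the minimum equals its second argument. The claim now follows from (2.6).

Finally, $b_1=\frac v2\cdot\frac{1-r}{1-r+v}\ge\frac{l_1}{2(n+1)}$ and $b=b_{n+1}$. By (2.5), $\beta b$ exceeds the right side of (2.4) when $\beta$ is close to $1$.

*Step 4: the last links stay hidden.* Set $\kappa=0$ if $p=1,2$. Choose $\omega_1,\dots,\omega_K$ independently and uniformly in $\Omega$. Let $g^{(j)}$ be obtained from $g$ by replacing $\psi_{\omega_k}$ with zero for all $k\ge j$. It depends only on $\omega_1,\dots,\omega_j$.

Simulate the method, answering its $j$th query by means of $g^{(j)}$. Write the $j$th query as $(t^{(j)},\kappa\mathbf 1+y^{(j)})$, and treat the output as query $n+1$. Then $y^{(j)}$ is independent of $\omega_j,\dots,\omega_K$. By Lemma 2.2(b), with probability at least $1-(n+1)K\alpha=9/10$,

$$\psi_{\omega_k}\big(y_k^{(j)}\big)=0\qquad(1\le j\le n+1,\ \ j\le k\le K).$$

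On this event every simulated answer is the true one, so the simulation coincides with the true run. Moreover, for $k>n$,

$$\big\|y_k^{(n+1)}-b_k\omega_k\big\|\ge\psi_{\omega_k}(b_k\omega_k)-\psi_{\omega_k}\big(y_k^{(n+1)}\big)=\beta b_k.$$

Hence $\|\hat x-x^\star\|\ge\beta b$. By averaging, there is a fixed choice of the $\omega_k$ for which this inequality has probability at least $9/10$ over the seed. □

**Remark 2.4.** The proof uses only that $\mathcal X$ contains, for every $N$, an isometric copy of $\ell_p^N$ with a projection of norm one. It therefore covers every infinite-dimensional real Hilbert space and, with $p=\infty$, the space $C[a,b]$.

## 3. Semilocal convergence of a faster method in $L^p$

In this section $1<p<\infty$ and $p\ne2$. An $L^p$ space means a real space $L^p(\mu)$ over an arbitrary measure, and it may be finite-dimensional. Such a space is reflexive, strictly convex and smooth. For $v\neq0$, let $v^*$ be the unique functional of norm one with $v^*(v)=\|v\|$, and let $\operatorname{sgn}v=v/\|v\|$. Put $\operatorname{sgn}0=0$.

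We use three known results.

* **(A)** An ultraproduct of $L^p$ spaces is isometrically isomorphic to an $L^p$ space (Dacunha-Castelle and Krivine; see [8]).
* **(B)** The range of a projection of norm one on an $L^p$ space is isometrically isomorphic to an $L^p$ space (Ando [1] for finite measures, Tzafriri in general; see [4]).
* **(C)** If $A$ is a linear operator on a reflexive space and $\|A\|\le1$, then $\ker(I-A)$ is the range of a projection of norm at most one (the mean ergodic theorem).

For $p=1,2$, the operator $Q$ of Theorem 2.3 is half the square in a normed algebra, not necessarily associative, with unit $(1,0)$. It is known that a real normed algebra whose norm is smooth at a unit of norm one is an inner product space (Strzelecki, Rodríguez Palacios; see [5]). That theorem suggested the next lemma.

**Lemma 3.1.** *Let $\mathcal Z$ be an $L^p$ space. Let $Q:\overline U(0,\rho)\to\mathcal Z$ have a $1$–Lipschitz derivative on the ball $\overline U(0,\rho)\subset\mathcal Z$, with $Q'(0)=0$. Let $\|\xi\|=1$ and $A=Q'(\rho\xi)/\rho$. If $A\xi=\xi$, then $\ker(I-A)=\mathbb R\xi$.*

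*Proof.* Replacing $Q(x)$ by $\rho^{-2}Q(\rho x)$, we may assume that $\rho=1$. Let $V=\ker(I-A)$. For a unit vector $v\in V$ and $t\in[0,1]$, we have $\|Q'(t\xi)v\|\le t$ and $\|v-Q'(t\xi)v\|\le1-t$. Strict convexity gives

$$Q'(t\xi)v=tv. \tag{3.1}$$

Suppose that $\dim V\ge2$, and choose a unit vector $h\in V$ with $\xi^*(h)=0$. For $0<s<1/2$, set

$$L_s=\frac2s\int_0^{1/2}\big(Q'(t\xi+sh)-Q'(t\xi)\big)\,dt.$$

Then $\|L_s\|\le1$. As $s\to0$, (3.1) gives

$$L_s\xi=\frac2s\Big(Q(\tfrac12\xi+sh)-Q(\tfrac12\xi)-Q(sh)+Q(0)\Big)\longrightarrow2Q'(\tfrac12\xi)h=h.$$

Let $v\in V$ be a unit vector. Comparing $Q'(t\xi+sh)$ with $Q'(\xi)$ and with $Q'(0)$, and using (3.1), we obtain

$$(1-t)-\|(1-t)\xi-sh\|\ \le\ v^*\big(Q'(t\xi+sh)v-Q'(t\xi)v\big)\ \le\ \|t\xi+sh\|-t.$$

Both outer terms are at most $s$ in absolute value. For fixed $t\in(0,1/2]$ they are $o(s)$, since the norm is smooth and $\xi^*(h)=0$. By dominated convergence, $v^*(L_sv)\to0$.

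By reflexivity, $L_s$ has a cluster point $L$ in the weak operator topology as $s\to0$. Since $\|A\|\le1$, (C) provides a projection $P$ of norm one onto $V$. For nonzero $v\in V$, uniqueness of the norming functional gives $v^*\circ P=v^*$. Thus the operator $W=PL|_V$ on $V$ satisfies

$$W\xi=h,\qquad v^*(Wv)=0\quad(0\ne v\in V). \tag{3.2}$$

It is known that the second property forces $W=0$ on a real $L^p$ space with $p\neq2$ (see [10] for a stronger result). We include the short argument. By (B), identify $V$ with some $L^p(\nu)$, and write $Jf=|f|^{p-2}f$. Then $\int Wf\cdot Jf=0$ for all $f$. If $f_1,f_2$ have disjoint supports, take $f=f_1+tf_2$ to get

$$t\int Wf_2\cdot Jf_1+t^{p-1}\int Wf_1\cdot Jf_2=0\qquad(t>0).$$

Since $p\ne2$, both integrals vanish. The choice $f_1=f$, $f_2=1_{\{f=0\}}Wf$ shows that $Wf=0$ wherever $f=0$. For measurable $E$, splitting $f=1_Ef+1_{E^c}f$ shows that $\int_EWf\cdot Jf=0$. Hence $Wf=0$ also wherever $f\ne0$. So $W=0$, which contradicts $W\xi=h$. □

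Let $S=(I+T)/2$ be Krasnosel'skii's averaged operator. It maps $B$ into itself and is $(1-\sigma/2)$–Lipschitz there. We now show that when $S$ reduces neither the error nor the step appreciably, the step points almost at the solution.

**Lemma 3.2.** *There exists $\delta=\delta(p,l_1)\in(0,1)$ with the following property. Consider an equation in $\mathcal K$ in any $L^p$ space, with $l\le1+\delta$ and any $\eta$ satisfying (1.4). If $x\in B\setminus\{x^\star\}$ and*

$$\|Sx-x^\star\|\ge(1-\delta)\|x-x^\star\|,\qquad \|S^2x-Sx\|\ge(1-\delta)\|Sx-x\|, \tag{3.3}$$

*then*

$$\|\operatorname{sgn}(Sx-x)-\operatorname{sgn}(x^\star-x)\|\le\tfrac14.$$

*Proof.* Suppose not. Then there are counterexamples, indexed by $k$, with $\delta_k\to0$. The unit vectors

$$h_k=\operatorname{sgn}(x_k^\star-x_k),\qquad d_k=\operatorname{sgn}(S_kx_k-x_k)$$

satisfy $\|d_k-h_k\|>1/4$. Since $\|x_k^\star-S_kx_k\|\le\|x_k^\star-x_k\|$, we have $h_k^*(d_k)\ge0$, and hence $\|d_k+h_k\|\ge1$. By (3.3), $\sigma_k\le2\delta_k$, so $r_k\to\rho$.

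Let $\mathcal Z$ be the ultraproduct of the spaces along a free ultrafilter. It is an $L^p$ space by (A). We denote the class of a bounded sequence by dropping the index. Thus

$$\|h\|=\|d\|=1,\qquad d\ne h,\qquad d\ne-h. \tag{3.4}$$

Every $z\in\overline U(0,\rho)\subset\mathcal Z$ has a representative with $z_k\in B_k$. Let $Q(z)$ be the class of $(Q_k(z_k))$, and let $Q'(z)$ be the operator induced by $(Q_k'(z_k))$. The uniform Lipschitz bounds make both definitions independent of the representative. In the limit, $Q(0)=0$, $Q'(0)=0$, the map $Q'$ is $1$–Lipschitz, and

$$\|Q(z')-Q(z)-Q'(z)(z'-z)\|\le\tfrac12\|z'-z\|^2.$$

So $Q'$ is indeed the derivative of $Q$.

Let $(y_k)$ be either $(x_k^\star)$ or $(S_kx_k)$, and let $v_k=\operatorname{sgn}(y_k-x_k)$. We have

$$\frac{2(S_ky_k-S_kx_k)}{\|y_k-x_k\|}=v_k+w_k+w_k',\qquad w_k=\int_0^1Q_k'\big(x_k+t(y_k-x_k)\big)v_k\,dt,$$

with $\|w_k'\|\le l_1$. The bound $\|Q_k'(z)\|\le\|z\|$ and convexity of the norm give

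$$\|w\|\le\tfrac14\|x\|+\tfrac12\big\|\tfrac12(x+y)\big\|+\tfrac14\|y\|\le\rho.$$

On the other hand, (3.3) gives $\|v+w\|\ge2-l_1=1+\rho$. By strict convexity, $w=\rho v$, $\|x\|=\rho$ and $y=x$. Since $y=x$ and the $Q_k'$ are uniformly Lipschitz, $w=Q'(x)v$.

Using both choices of $(y_k)$, we conclude that $x^\star=x=\rho\xi$ for a unit vector $\xi$, and that $A=Q'(\rho\xi)/\rho$ fixes $h$ and $d$.

It also fixes $\xi$. Indeed,

$$\|x_k^\star-Q_k(x_k^\star)\|=\|g_k(x_k^\star)\|\le\eta_k+l_1r_k=r_k-r_k^2/2,$$

and therefore

$$\int_0^\rho\xi^*\big(Q'(t\xi)\xi\big)\,dt=\xi^*\big(Q(\rho\xi)\big)\ge\rho^2/2.$$

The integrand is continuous and at most $t$, so it equals $t$. Hence $\xi^*(A\xi)=1$, and $A\xi=\xi$ by strict convexity.

Lemma 3.1 now gives $h,d\in\{\xi,-\xi\}$, contrary to (3.4). □

Let $P_B$ be the radial retraction onto $B$. Since $\|P_Bx-x\|=\operatorname{dist}(x,B)$,

$$\|P_Bx-y\|\le2\|x-y\|\qquad(x\in\mathcal X,\ y\in B). \tag{3.5}$$

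Our method takes $m$ steps of $S$, rescales them to a common length, and averages the resulting points. With $y_0=0$ and $R_j=(31/32)^jr$, it reads

$$y_{j+1}=\frac1m\sum_{k=0}^{m-1}P_B\Big(S^ky_j+\frac{R_j}8\operatorname{sgn}\big(S^{k+1}y_j-S^ky_j\big)\Big)\qquad(j\ge0). \tag{3.6}$$

Each stage uses $m$ values of $F+G$. The only derivative needed is $F'(x_0)$, which enters through the normalization.

**Theorem 3.3.** *Let $\mathcal X$ be a real $L^p$ space with $1<p<\infty$ and $p\ne2$. Let $l\le1+\delta$, where $\delta$ is given by Lemma 3.2. Assume that $\sigma>0$ and*

$$m\ge\frac{20}\delta\log\frac8\sigma.$$

*Then, for every equation in $\mathcal K$, the sequence (3.6) stays in $B$ and*

$$\|y_j-x^\star\|\le(31/32)^j\,r\qquad(j\ge0). \tag{3.7}$$

*Proof.* The sequence stays in $B$ by convexity, and (3.7) holds for $j=0$. Assume it for some $j$, and write

$$R=R_j,\qquad z_k=S^ky_j,\qquad h_k=x^\star-z_k,\qquad d_k=z_{k+1}-z_k.$$

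The norms $\|h_k\|$ and $\|d_k\|$ are nonincreasing. Since $2d_k=h_k-(Tx^\star-Tz_k)$,

$$\tfrac\sigma2\|h_k\|\le\|d_k\|\le\|h_k\|\le R.$$

Call $k$ *exceptional* if $\|h_k\|>R/2$ and at least one of the inequalities

$$\|h_{k+1}\|<(1-\delta)\|h_k\|,\qquad \|d_{k+1}\|<(1-\delta)\|d_k\|$$

holds. At an exceptional index, $\|h_k\|\in(R/2,R]$ and $\|d_k\|\in(\sigma R/4,R]$. By monotonicity, the number of exceptional indices is at most

$$\Big(1+\frac{\log2}\delta\Big)+\Big(1+\frac{\log(4/\sigma)}\delta\Big)\le\frac2\delta\log\frac8\sigma\le\frac m{10}.$$

Let $w_k$ be the $k$th term of the sum in (3.6). By (3.5), $\|w_k-z_k\|\le R/4$. Hence $\|w_k-x^\star\|\le5R/4$ for every $k$, and $\|w_k-x^\star\|\le3R/4$ if $\|h_k\|\le R/2$.

Suppose now that $\|h_k\|>R/2$ and that $k$ is not exceptional. The point $z=z_k+\frac R8\operatorname{sgn}h_k$ lies on the segment from $z_k$ to $x^\star$. So $z\in B$ and $\|z-x^\star\|\le7R/8$. Lemma 3.2 and (3.5) give

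$$\|w_k-z\|\le\frac R4\|\operatorname{sgn}d_k-\operatorname{sgn}h_k\|\le\frac R{16}.$$

Thus $\|w_k-x^\star\|\le15R/16$ for every index that is not exceptional. Averaging yields

$$\|y_{j+1}-x^\star\|\le\Big(\frac9{10}\cdot\frac{15}{16}+\frac1{10}\cdot\frac54\Big)R=\frac{31}{32}R.\qquad\square$$

## 4. Special cases and applications

Let $N(\epsilon)$ be the least $n$ for which some $n$–evaluation method has error at most $\epsilon$, with probability at least $1/2$, on every equation in $\mathcal K$. Put

$$\Phi(\sigma,\epsilon)=\frac1\sigma\log\Big(1+\frac\sigma\epsilon\Big)\quad(\sigma>0),\qquad \Phi(0,\epsilon)=\frac1\epsilon.$$

**Corollary 4.1.** *Let $\mathcal X$ be an infinite-dimensional real $L^p$ space.*

*(a) Let $p\in\{1,2,\infty\}$, $l\ge1$ and $0\le\sigma\le\rho/2$. There are positive constants $c,C,\epsilon_0$, depending only on $l_1$, such that*

$$c\,\Phi(\sigma,\epsilon)\le N(\epsilon)\le C\,\Phi(\sigma,\epsilon)\qquad(0<\epsilon\le\epsilon_0).$$

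*The upper bound is attained by the iterates $T^n(0)$ and, if $l=1$, by method (1.2).*

*(b) Let $1<p<\infty$, $p\ne2$, $l\le1+\delta(p,l_1)$ and $0\le\sigma<\rho$. Then*

$$N(\epsilon)\le C(p,l_1)\,\log\frac2\epsilon\,\log\frac4{\sigma+\epsilon}\qquad(0<\epsilon\le\rho).$$

*This bound is attained by a deterministic method that uses only $F'(x_0)$ and that many values of $F+G$.*

*Proof.* (a) Estimate (2.2) gives $N(\epsilon)\le1+4\Phi(\sigma,\epsilon)$, and $\Phi(\sigma,\epsilon)\ge1/(\sigma+\epsilon)\ge1/2$ for $\epsilon\le1$. This proves the upper bound.

For the lower bound, note that $r\ge\rho/2$ and $\eta\ge3\rho^2/8$. For $n\ge n_0=\lceil2l_1/\rho\rceil$, Theorem 2.3 therefore forces an error of at least $c_1l_1\theta^n/n$, where $c_1\in(0,1]$ depends only on $l_1$. Since $\theta\ge l_1$, we can choose $\epsilon_0\le1$, depending only on $l_1$, so that $n=N(\epsilon)>n_0$. Then

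$$\epsilon\ge\frac{c_1l_1}n\,\mathrm e^{-n\sigma/l_1}.$$

This settles the case $\sigma=0$. For $\sigma>0$, put $s=n\sigma/l_1$. We get $\mathrm e^{2s}-1\ge s\,\mathrm e^s\ge c_1\sigma/\epsilon$, and so $2s\ge c_1\log(1+\sigma/\epsilon)$.

(b) Put $\tilde\sigma=\max\{\sigma,\epsilon/2\}$ and $\tilde\eta=(\rho^2-\tilde\sigma^2)/2$. The operator

$$\tilde T=T-(1-\tilde\eta/\eta)\,T(0)$$

defines an equation of the same type, with $\tilde\eta,\tilde\sigma$ in place of $\eta,\sigma$. Let $\tilde x$ be its solution. By (2.1),

$$\|x^\star-\tilde x\|\le\eta-\tilde\eta+\Big(1-\frac{\sigma+\tilde\sigma}2\Big)\|x^\star-\tilde x\|.$$

Hence $\|x^\star-\tilde x\|\le\tilde\sigma-\sigma\le\epsilon/2$. By Theorem 3.3, method (3.6) finds $\tilde x$ to accuracy $\epsilon/2$ in $O(\log(2/\epsilon))$ stages of $O(\log(8/\tilde\sigma))$ evaluations each. Finally, $\tilde\sigma\ge(\sigma+\epsilon)/3$. □

We compare these bounds with method (1.2) when $l=l_0$. By Lemma 2.1, the worst-case error of that method is $E_n$ in every space. Below, $\mathcal X$ is an infinite-dimensional real $L^p$ space.

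**1. Case $\sigma=0$.** By (2.3), $1/E_{n+1}-1/E_n=1/(2l_1+E_n)$, so $E_n\sim2l_1/n$. In Hilbert space, the bound (2.4) is asymptotic to $l_1/(\mathrm en)$. No method can therefore improve on (1.2) asymptotically by more than the factor $2\mathrm e$, however small $l_1$ is. For $p=1,\infty$ the factor is at most $4\mathrm e$. For every other $p$, Corollary 4.1(b) gives an error of at most $C\exp(-c\sqrt n)$. Thus *method (1.2) has optimal order if and only if $p\in\{1,2,\infty\}$.*

**2. Case $\sigma>0$.** Now $E_{n+1}/E_n\to\theta$. For $p\in\{1,2,\infty\}$, Theorem 2.3 shows that no method has a better worst-case linear rate. For every other $p$, method (3.6) has a rate per evaluation of at most $\exp(-c/\log(8/\sigma))$, with $c=c(p,l_1)>0$. As $\sigma\to0$, the asymptotic cost of one more correct digit is of order $1/\sigma$ in the first case and $O(\log(1/\sigma))$ in the second.

**Example 4.2.** Let $\mathcal X=L^2[0,1]$, $l_0=l=1$, $l_1=0.1$ and $\eta=0.405$, so that $\sigma=0$. Method (1.2) guarantees accuracy $10^{-6}$ after about $2\cdot10^5$ steps. For $n=36000$, the right side of (2.4) still exceeds $10^{-6}$. Hence every method needs more than $36000$ values of $G$, even if it can invert $F$ at no cost.

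**Remark 4.3.** The factor $\log(2/\epsilon)$ in Corollary 4.1(b) is necessary. To see this, take $Q=0$, $g(t,y)=(0,\Gamma(y))$, $a=\eta$ and $\tau=0$ in (2.6). Step 4 of the proof of Theorem 2.3 then forces an error of at least $\eta l_1^n/2$ for every $p<\infty$.

We do not know whether the second logarithm is necessary. The constant $\delta$ comes from a compactness argument and is not explicit. The case $l/l_0>1+\delta$ with $p\ne1,2,\infty$ is left open.

## References

[1] T. Ando, *Contractive projections in $L_p$ spaces*, Pacific J. Math. **17** (1966), 391–405.

[2] I.K. Argyros, *On the solution of nonlinear equations containing a non-differentiable term*, East Asian Math. J. **24** (2008), 295–304.

[3] I.K. Argyros, S. George, *On the convergence of Newton-like methods using restricted domains*, Numer. Algorithms **75** (2017), 553–567.

[4] S.J. Bernau, H.E. Lacey, *The range of a contractive projection on an $L_p$-space*, Pacific J. Math. **53** (1974), 21–41.

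[5] M. Cabrera García, Á. Rodríguez Palacios, *Non-associative normed algebras*, Vol. 1, Cambridge University Press, 2014.

[6] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, *Lower bounds for finding stationary points I*, Math. Program. **184** (2020), 71–120.

[7] E. Cătinaş, *On some iterative methods for solving nonlinear equations*, Rev. Anal. Numér. Théor. Approx. **23** (1994), 47–53.

[8] S. Heinrich, *Ultraproducts in Banach space theory*, J. Reine Angew. Math. **313** (1980), 72–104.

[9] U. Jang, E.K. Ryu, *Higher-order derivatives do not accelerate the computation of fixed points*, arXiv:2607.05947 (2026).

[10] M. Martín, J. Merí, M. Popov, *On the numerical index of real $L_p(\mu)$-spaces*, Israel J. Math. **184** (2011), 183–192.

[11] A.S. Nemirovsky, D.B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, 1983.

[12] J. Park, E.K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, Proc. 39th International Conference on Machine Learning, 2022.

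[13] F.A. Potra, L. Qi, D. Sun, *Secant methods for semismooth equations*, Numer. Math. **80** (1998), 305–324.

[14] K. Sikorski, *Optimal solution of nonlinear equations*, Oxford University Press, 2001.

[15] P.P. Zabrejko, D.F. Nguen, *The majorant method in the theory of Newton–Kantorovich approximations and the Pták error estimates*, Numer. Funct. Anal. Optim. **9** (1987), 671–684.
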